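# The Wilks Phenomenon Fails for Kernel-Smoothed EM in Sparsely Observed Mixtures of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Li, Wang and Yao fitted mixtures of Gaussian processes by an EM algorithm with a kernel smoother in the M-step. They asked whether the Wilks phenomenon holds when one tests for constant or linear mean functions. We show that it fails for the locally attracting fixed point of their working independence algorithm, even when that model is correct. It also fails when known covariance functions are incorporated. We assume a fixed number of uniformly distributed times per curve, and bandwidths $n^{-\gamma}$, $\gamma<1/3$, with negligible smoothing bias. The algorithm effectively smooths with geometric mixtures of convolution powers of its kernel, governed by the missing information. This yields its degrees of freedom and the null law of the likelihood ratio. Under working independence with two or more classes, no nonrandom critical values are asymptotically exact outside a Lebesgue null set of constant parameters. One sharpening step restores the Wilks phenomenon.

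**Keywords:** Degrees of freedom, EM algorithm, Equivalent kernel, Generalized likelihood ratio, Missing information

## 1 Introduction

Generalized likelihood ratio tests compare a kernel estimate with a more restrictive fit. Fan et al. (2001) showed that in many regression problems the asymptotic null law is free of nuisance parameters. They named this the Wilks phenomenon. It supplies critical values, and it assigns to each smoothed curve a number of degrees of freedom determined by the kernel and bandwidth.

Huang, Li, Wang and Yao (2014), henceforth HLWY, modeled inhomogeneous functional data by a mixture of Gaussian processes. Their algorithm computes one set of class probabilities for each curve and uses these as weights in kernel regression. They left open whether the Wilks phenomenon holds for testing constant or linear means, and how degrees of freedom should be counted.

Related work points toward a positive answer. Huang et al. (2013) count degrees of freedom in mixtures of regressions by the usual kernel formula. Xiang and Yao (2018) and Huang et al. (2018) prove Wilks theorems for such mixtures. Those theorems concern maximizers of local likelihoods, in which each time point has its own class probabilities. The algorithms used in practice share the probabilities across time points, to prevent label switching.

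In this paper, we show that this sharing changes the first-order asymptotics, and that the Wilks phenomenon is lost. The cause is unrelated to the familiar irregularity of testing the number of components (see Brazzale and Mameli, 2022). Our parameters are interior and identifiable, and the information is nonsingular. We also show how to recover the phenomenon.

Two earlier ideas are used. Dempster et al. (1977) identified the Jacobian of the EM map with the fraction of missing information. Smoothed EM iterations go back to Silverman et al. (1990), and Nychka (1990) related their fixed points to penalized likelihood. To our knowledge, the limit laws and the correction below are new.

Section 2 gives the model, Section 3 the results, Section 4 two examples, and Section 5 the limitations. Proofs are in the Appendix.

## 2 Model and Missing Information

We observe $n$ independent copies $X_i$ of $X=(t_j,y_j)_{j\le N}$, with $N$ fixed. The times are independent and uniform on $[0,1]$. Independently of them, the subject belongs to class $c\le C$ with probability $\rho_c$, and $z_c$ indicates this event. Given the times and class $c$,
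$$y_j=\eta(t_j)+e_j,\qquad e_j\sim N\{\mu_c(t_j),v_c(t_j)\}.\tag{2.1}$$
Here $\eta$ is a centered Gaussian process with covariance $G_c$, and $\eta,e_1,\dots,e_N$ are independent. The case $G_c\equiv0$ is the working independence model of HLWY.

The unknown parameter is $\theta=(\rho,f)$, where $\rho=(\rho_1,\dots,\rho_{C-1})$ and $f=(\mu_1,\dots,\mu_C,v_1,\dots,v_C)$. The log-likelihood is $\ell_n$. The following conditions are assumed throughout.

**(A1)** All $\rho_c$ and $v_c$ are positive, and $f$ is twice continuously differentiable. The $G_c$ are known and Lipschitz.

**(A2)** The pairs $(\mu_c(t),G_c(t,t)+v_c(t))$ are distinct for some $t=t^*$. If $N=1$, they are distinct for every $t$.

**(A3)** The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$ and maximal at zero, and $K'$ has bounded variation.

**(A4)** The bandwidth is $h=n^{-\gamma}$ with $\gamma_0<\gamma<1/3$. Here $\gamma_0=0$ if $f$ is constant, $\gamma_0=2/9$ if $f$ is nonconstant with $f'(0)=f'(1)=0$, and $\gamma_0=2/7$ otherwise.

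For $N\ge2$, (A2) is the identifiability condition of HLWY, applied to the observed variances.

The complete-data score for $f(t_j)$ and its observed counterpart are
$$\sigma_j=\left(z_c\frac{e_j-\mu_c}{v_c}\ ;\ z_c\frac{(e_j-\mu_c)^2-v_c}{2v_c^2}\right)_{c\le C},\qquad s_j=E(\sigma_j\mid X),$$
with the functions evaluated at $t_j$. Define the $2C\times2C$ matrices
$$J(t)=\operatorname{diag}\left(\frac{\rho_c}{v_c(t)};\frac{\rho_c}{2v_c(t)^2}\right),\qquad I(t)=E(s_1s_1^T\mid t_1=t),\qquad L=J^{-1/2}IJ^{-1/2}.$$
Let $\lambda_1(t)\ge\dots\ge\lambda_{2C}(t)$ be the eigenvalues of $L(t)$. They lie in $(0,1]$ by Lemma 1, and measure the fractions of information that are observed.

Let $E_1$ be the identity matrix, and let $E_0$ be the $2C\times C$ matrix selecting the variance coordinates. Put $L_k=E_k^TLE_k$, and define $I_k$ and $J_k$ likewise. The eigenvalues of $L_0$ are $\lambda'_1\ge\dots\ge\lambda'_C$.

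For $0<\lambda\le1$, set
$$K_\lambda=\lambda\sum_{m\ge1}(1-\lambda)^{m-1}K^{*m},\qquad A(\lambda)=2K_\lambda(0)-\int K_\lambda^2,\tag{2.2}$$
where $K^{*m}$ is the $m$-fold convolution. If $\kappa(\omega)$ is the Fourier transform of $K$, that of $K_\lambda$ is $\lambda\kappa/(1-\kappa+\lambda\kappa)$. By (A3), $\kappa$ is integrable.

## 3 Estimation and Testing Procedures

### 3.1 The Smoothed EM Estimate

Put $K_h=h^{-1}K(\cdot/h)$ and
$$D(t)=\int_0^1K_h(s-t)\,ds,\qquad k_h(t,s)=\frac{K_h(s-t)}{D(t)},\qquad Su(t)=\int_0^1k_h(t,s)u(s)\,ds.$$
At the current parameter, the E-step computes $m^{(q)}_{ijc}=E(z_{ic}e_{ij}^q\mid X_i)$ for $q=0,1,2$. Let $U_c^{(q)}(t)=(nN)^{-1}\sum_{i,j}k_h(t,t_{ij})m^{(q)}_{ijc}$. The M-step is
$$\rho_c^+=\frac1n\sum_im^{(0)}_{i1c},\qquad \mu_c^+=\frac{U_c^{(1)}}{U_c^{(0)}},\qquad v_c^+=\frac{U_c^{(2)}-2\mu_c^+U_c^{(1)}}{U_c^{(0)}}+(\mu_c^+)^2.\tag{3.1}$$
When $G_c\equiv0$, this is exactly algorithm (3.2)–(3.6) of HLWY, run without grid interpolation.

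Fix $p\ge0$. The hypothesis $H_0$ states that every $\mu_c$ is a polynomial of degree at most $p$. The proportions and variance functions are nuisance parameters. The null iteration is (3.1), except that $\mu_c^+$ is the polynomial minimizing
$$\sum_{i,j}\{m^{(0)}_{ijc}\mu(t_{ij})^2-2m^{(1)}_{ijc}\mu(t_{ij})\}/v_c(t_{ij}).$$

A *local alternative* replaces null means $\mu_c$ by $\mu_c+\tau_ng_c$, where $0<\tau_n=o\{(nh)^{-1/2}\}$. The $g_c$ are fixed, twice continuously differentiable, and not all polynomials of degree at most $p$. Conditions (A1)–(A4) then refer to the null parameter.

**Theorem 1** *Assume (A1)–(A4).*

*(a) With probability tending to one, (3.1) has exactly one fixed point $\hat\theta_1$ within uniform distance $h^{2/3}$ of the truth, and converges geometrically to it from every start in that neighborhood. Under $H_0$, the same holds for the null iteration, with fixed point $\hat\theta_0$. Both statements hold under local alternatives.*

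*(b) Fix $t\in(0,1)$, and let $u_r$ be orthonormal eigenvectors of $L(t)$. The variables $\sqrt{nNh}\,u_r^TJ(t)^{1/2}\{\hat f_1(t)-f(t)\}$ converge jointly to independent centered normals with variances $\lambda_r(t)^{-1}\int K_{\lambda_r(t)}^2$.*

*(c) Let $\bar\ell_n(\vartheta)=E\ell_n(\vartheta)$ for nonrandom $\vartheta$. Then*
$$(\ell_n-\bar\ell_n)(\hat\theta_1)-(\ell_n-\bar\ell_n)(\theta)=\frac1h\int_0^1\sum_{r=1}^{2C}K_{\lambda_r(t)}(0)\,dt+O_P(h^{-1/2}).$$

Thus the algorithm smooths the $r$th direction with $K_{\lambda_r}$. The variance of $K_\lambda$ is that of $K$ divided by $\lambda$, so the effective bandwidth is $h/\sqrt{\lambda_r}$. Part (c) gives the degrees of freedom in Akaike's sense, namely the optimism of the fitted log-likelihood.

### 3.2 Failure of the Wilks Phenomenon

The test statistic is $\Lambda_n=2\{\ell_n(\hat\theta_1)-\ell_n(\hat\theta_0)\}$. For $k=0,1$, define
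$$\Gamma_k(t,\omega)=\kappa L^{1/2}E_k(1-\kappa+\kappa L_k)^{-1}E_k^TL^{1/2},\qquad \Xi=2\Gamma_1-\Gamma_1^2-2\Gamma_0+\Gamma_0^2.$$

**Theorem 2** *Under (A1)–(A4) and $H_0$, $(\Lambda_n-a/h)/\sqrt{2b/h}$ converges in law to $N(0,1)$, where*
$$a(\theta)=\int_0^1\Big[\sum_{r=1}^{2C}A\{\lambda_r(t)\}-\sum_{r=1}^CA\{\lambda'_r(t)\}\Big]dt,\qquad b(\theta)=\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}\operatorname{tr}\Xi^2\,d\omega\,dt>0.$$

With no missing information, these reduce to the constants of Fan et al. (2001):
$$a_W=CA(1),\qquad b_W=C\int(2K-K*K)^2.$$
The Wilks critical value at level $\alpha$ is $w_n=a_W/h+z_{1-\alpha}\sqrt{2b_W/h}$, where $z_{1-\alpha}$ is the normal quantile. The next theorem shows that neither this value nor any nonrandom replacement works.

**Theorem 3** *Assume (A1)–(A4).*

*(a) Let $C\ge2$ and $G_c\equiv0$. Let $\Theta_0\subset\mathbb R^{3C-1}$ consist of the parameters with constant $f$ and distinct components. On $\Theta_0$, the ratio $a(\theta)/A(1)$ takes every value in $(1,C)$. For any nonrandom sequence $c_n$, the set*
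$$\{\theta\in\Theta_0:\ P_\theta(\Lambda_n>c_n)\text{ converges to a limit in }(0,1)\}$$
*has Lebesgue measure zero.*

*(b) Suppose that $C\ge2$ or that some $G_c$ is nonzero. Suppose also that $K(0)-2K^{*2}(0)+K^{*3}(0)\ge0$, as holds for the Epanechnikov kernel. Then $a(\theta)<a_W$ at every null parameter. Moreover, $P(\Lambda_n>w_n)\to0$ under $H_0$ and under every local alternative.*

### 3.3 A Sharpened Estimate

The additional smoothing can be undone after convergence. Define $\tilde\theta_k$ by replacing the smoothed coordinates $\hat u=E_k^T\hat f_k$ of $\hat\theta_k$ with
$$\tilde u=S\hat u+I_k^{-1}J_k(\hat u-S\hat u),\tag{3.2}$$
where the information matrices are evaluated at $\hat\theta_k$. Let $\tilde\Lambda_n=2\{\ell_n(\tilde\theta_1)-\ell_n(\tilde\theta_0)\}$.

**Theorem 4** *Under (A1)–(A4) and $H_0$, $(\tilde\Lambda_n-a_W/h)/\sqrt{2b_W/h}$ converges in law to $N(0,1)$. Under a local alternative with $nh^{1/2}\tau_n^2\to\infty$, we have $P(\tilde\Lambda_n>w_n)\to1$.*

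## 4 Examples

### 4.1 Two Overlapping Classes

Take $C=2$, $G_c\equiv0$, constant $f$, and the Epanechnikov kernel used by HLWY. Then $A(1)=0.9$, so the Wilks centering is $1.8/h$. The actual centering approaches this value as the classes separate, and approaches $0.9/h$ as they merge.

Now let $h=n^{-2/9}$ and $n^{-4/9}\ll\tau_n\ll n^{-7/18}$. With the same critical value $w_n$, the power of $\Lambda_n$ tends to zero and that of $\tilde\Lambda_n$ tends to one.

For this kernel, $A'(1)=117/1280\approx0.09$. Mild overlap therefore moves the centering only slightly, and the failure could be missed in simulations with well separated classes.

### 4.2 A Random Intercept

Take $C=1$, $G_1\equiv g>0$, and constant $f$. The inverse covariance matrix of a subject has diagonal entries $\lambda/v$, where $\lambda=1-g/(v+Ng)$. Hence $L=\operatorname{diag}(\lambda,\lambda^2)$ and $a=A(\lambda)$. Imputing the latent process is thus enough to make the null law depend on the nuisance parameter $v$.

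## 5 Discussion

For the algorithms studied here, the Wilks question of HLWY has a negative answer, and changing the kernel within (A3) does not help. Step (3.2) gives a positive answer for a modified estimate. Theorem 3 concerns nonrandom critical values, and does not rule out calibration at estimated nuisance parameters.

The analysis is local to the true parameter and keeps $N$ fixed. It does not cover the second procedure of HLWY, which re-estimates $G_c$ by functional principal components and classifies by residuals. The degrees of freedom of that covariance step remain open.

## Appendix

### Notation

Below, $\theta$ is the true parameter. It depends on $n$ under a local alternative, and $\tau_n=0$ otherwise. Constants $c$ do not depend on $n$. Write $\mathbb P_n$ for the average over subjects and $P$ for expectation. Put
$$r_n=(nh)^{-1/2},\qquad\epsilon_n=(nh^2)^{-1/2}.$$
Write $x_n\preceq y_n$ if $x_n=O_P(y_n\log^cn)$ for some $c$. Since $0<\gamma<1/3$,
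$$r_n\le h,\qquad\text{and}\qquad x_n\preceq h+\epsilon_n\ \text{ implies }\ x_n=o_P(h^{1/2}).\tag{A.1}$$

Let $\sigma_0$ be the complete-data score for $\rho$, let $J_\rho$ be its covariance, and put $s_0=E(\sigma_0\mid X)$. For a direction $\delta=(\delta_\rho,\delta_f)$, define
$$\sigma[\delta]=\sigma_0^T\delta_\rho+\sum_j\sigma_j^T\delta_f(t_j),\qquad s[\delta]=E(\sigma[\delta]\mid X).$$
Given the times, $\sigma_0,\dots,\sigma_N$ are centered and uncorrelated. We use the inner product
$$\langle\delta,\delta'\rangle=E\sigma[\delta]\sigma[\delta']=\delta_\rho^TJ_\rho\delta'_\rho+N\int\delta_f^TJ\delta'_f,$$
with norm $\|\cdot\|$. Define $\mathcal L$ by $\langle\delta,\mathcal L\delta'\rangle=Es[\delta]s[\delta']$, and put $\mathcal R=1-\mathcal L$ and $F=J^{-1}I$.

Regard $\delta_\rho$ as the value of $\delta$ at an extra point $\star$ of unit mass. Call an operator *regular* if it has an integral kernel bounded uniformly in $n$.

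**Lemma 1** *The matrix $I(t)$ is Lipschitz, and $0<I(t)\le J(t)$. The operator $\mathcal L$ is multiplication of $\delta_f$ by $F$ plus a regular operator. For some $\lambda_*>0$ and all large $n$, $\lambda_*\le\mathcal L\le1$.*

*Proof.* The upper bounds follow from Jensen's inequality. Given the times, the information is a smooth function of the proportions, mean vectors and covariance matrices, so $I$ is Lipschitz. In $Es[\delta]s[\delta']$, terms with the same index $j\ge1$ give multiplication by $F$. The others involve $\rho$ or two independent times, and give a bounded kernel.

Fix times at which the $C$ Gaussian densities $\phi_c$ of $y$ are distinct. The product of $s[\delta]$ and the mixture density is $\sum_cP_c\phi_c$, where $P_c$ is a polynomial and $P_c\phi_c$ is the derivative of $\rho_c\phi_c$ along $\delta$. If some $P_c$ is nonzero, one term dominates at infinity along a generic ray. Hence $s[\delta]=0$ forces all $P_c=0$. Taking moments of order at most two gives $\delta_\rho=0$ and $\delta_f(t_1)=0$.

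By (A2), the densities are distinct whenever $t_2$ is near $t^*$, or always if $N=1$. Thus $I(t)>0$ for every $t$, and $\mathcal L$ is injective. Being a compact perturbation of an invertible operator, $\mathcal L$ is invertible. The bound persists under local alternatives by continuity. ∎

### Uniform Bounds

Split $[0,1]$ into equal cells $\Delta_m$ of length between $h/2$ and $h$. For Lipschitz $u$, set
$$|u|_m=\sup_{\Delta_m}|u|+h\operatorname{Lip}_{\Delta_m}(u),\qquad\|u\|_{2,h}^2=h\sum_m|u|_m^2,\qquad\|u\|_{\infty,h}=\max_m|u|_m.$$
For directions $\delta$, add $|\delta_\rho|$ to these norms. We have
$$|uu'|_m\le|u|_m|u'|_m,\qquad\|u\|_{\infty,h}\le h^{-1/2}\|u\|_{2,h},\qquad h\sum_m|u|_m\le c\|u\|_{2,h}.$$

Call $k(t,s)$ a *window* if it is Lipschitz in $t$, vanishes for $|s-t|>h$, and both $k(t,\cdot)$ and $h\partial_tk(t,\cdot)$, extended by zero, have total variation $O(1/h)$ uniformly in $t$. By (A3), $k_h$ is a window.

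**Lemma 2** *Let $k$ be a nonrandom window, and let $\psi$ be a nonrandom function with $|\psi(X)|\le c(1+|y|)^c$. Uniformly over $\|u\|_{2,h},\|u'\|_{2,h}\le1$,*
$$\|(\mathbb P_n-P)\psi k(\cdot,t_j)\|_{\infty,h}\preceq r_n,\qquad|(\mathbb P_n-P)\psi u(t_j)|\preceq r_n,$$
$$\|(\mathbb P_n-P)\psi k(\cdot,t_j)u(t_l)\|_{2,h}\preceq\epsilon_n,\qquad|(\mathbb P_n-P)\psi u(t_j)u'(t_l)|\preceq\epsilon_n.$$
*With $\mathbb P_n$ in place of $\mathbb P_n-P$, all four quantities are $\preceq1$, uniformly over all $|\psi|\le1$.*

*Proof.* Gaussian tails allow truncation at $|y|\le\log n$. Treat the positive and negative parts of $\psi$ separately, and bracket intervals using a grid of mesh $1/n$. Bernstein's inequality and a union bound give
$$|(\mathbb P_n-P)\psi1_B(t_j)|\preceq\sqrt{h/n},\qquad|(\mathbb P_n-P)\psi1_B(t_j)1_{B'}(t_l)|\preceq h/\sqrt n\quad(j\ne l),$$
uniformly over intervals $B,B'$ of length at most $2h$.

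The function $u1_{\Delta_m}$ is a signed mixture of such indicators, of total mass $O(|u|_m)$. So are $k(t,\cdot)$ and $h\partial_tk(t,\cdot)$, with mass $O(1/h)$. Summing over cells proves the first two bounds, and the last two for $j\ne l$.

For $j=l$, only neighboring cells interact, and the Cauchy–Schwarz inequality gives the smaller bound $r_n$. The final assertion follows in the same way from $\mathbb P_n1_B(t_j)\preceq h$ and $\mathbb P_n1_B(t_j)1_{B'}(t_l)\preceq h^2$ for $j\ne l$. ∎

### Linearization of the Algorithm

Fix one of the two fits, $k=0$ or $k=1$. Let $\mathcal S$ act as the identity on $\rho$ and as $S$ on the smoothed coordinates. In the null fit, it acts on $\mu_c$ as the $L^2(dt/v_c)$ projection onto polynomials of degree at most $p$. Let $\mathcal F$ act as $S+I_k^{-1}J_k(1-S)$ on the smoothed coordinates and as the identity elsewhere.

For an operator $\mathcal A$ with continuous kernel, write
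$$(\mathcal AZ_X)(t)=\mathcal A(t,\star)J_\rho^{-1}s_0+N^{-1}\sum_j\mathcal A(t,t_j)J(t_j)^{-1}s_j.$$
Then $\langle\mathcal AZ_X,\delta\rangle=s[\mathcal A^*\delta]$.

**Lemma 3** *The operator $\mathcal W=(1-\mathcal S\mathcal R)^{-1}$ is bounded in $\|\cdot\|$ and $\|\cdot\|_{2,h}$, uniformly for large $n$. With probability tending to one, the iteration converges geometrically to a single fixed point $\hat\theta_k$ from all starts within uniform distance $h^{2/3}$ of $\theta$. With $\mathcal T=\mathcal W\mathcal S$,*
$$\hat\theta_k-\theta=\mathbb P_n\mathcal TZ+\beta+\mathrm{rem},\qquad\|\mathrm{rem}\|_{2,h}\preceq(h+\epsilon_n)r_n.\tag{A.2}$$
*The first two terms are $\preceq r_n$ in $\|\cdot\|_{2,h}$, and $\beta$ is nonrandom. For $k=1$, $\|\beta\|=o(n^{-1/2}h^{-1/4})$. For $k=0$,*
$$c^{-1}\tau_n\le\|\beta\|\le c\tau_n+o(n^{-1/2}h^{-1/4}).$$
*The same expansion and bounds hold for $\tilde\theta_k$, with $\mathcal T=\mathcal F\mathcal W\mathcal S$.*

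*Proof.* **Step 1: the linear map contracts.** Let $\|\cdot\|_D$ be $\|\cdot\|$ with $dt$ replaced by $D(t)dt$. Note that $1/2\le D\le1$, and that $D=1$ outside a set of length $2h$.

The operator $S$ is Markov and symmetric with respect to $D(t)dt$. Since $J$ is Lipschitz, $S$ has norm at most $1+O(h)$ in $\|\cdot\|_D$. Conjugation by $D^{1/2}$ leaves multiplication operators unchanged, and changes regular operators by $O(h^{1/2})$ in Hilbert–Schmidt norm. Applying this to $\mathcal R$ and to the polynomial projections gives
$$\|\mathcal S\mathcal R\|_D\le1-\lambda_*+o(1).$$

The Cauchy–Schwarz inequality gives $\|\mathcal S\delta\|_{2,h}\le c\|\delta\|$. For a small fixed $\varsigma>0$, therefore, $\mathcal S\mathcal R$ is a uniform strict contraction in the norm $\|\cdot\|_D+\varsigma\|\cdot\|_{2,h}$. This norm is uniformly equivalent to $\|\cdot\|_{2,h}$.

**Step 2: sample and population derivatives.** The update has the form
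$$M_n(\vartheta)(t)=\Phi\{t,U_n(\vartheta)(t),V_n(\vartheta)\}.$$
Here $U_n$ collects the kernel averages. The vector $V_n$ collects the ordinary averages in $\rho^+$ and in the polynomial normal equations. Replacing averages by expectations defines $\bar U$, $\bar V$ and $\bar M$. The function $\Phi$ is smooth near the population values.

Each summand depends smoothly on $\vartheta$ through its proportions and its values at the subject's times. Near $\theta$, its derivatives of any fixed order are bounded by polynomials in $|y|$. This holds because posterior probabilities are at most one and Gaussian log-densities are quadratic.

Suppose $\|\delta\|_{2,h}\le ch^{3/5}$, and put $\chi=h^{-1/2}\|\delta\|_{2,h}$. By Lemma 2, $(U_n,V_n)$ at $\theta+\delta$ differs from $(\bar U,\bar V)$ at $\theta$ by $\preceq r_n+\chi$ in $\|\cdot\|_{\infty,h}$. Their derivatives differ by $\preceq\epsilon_n+\chi$ in the operator norm of $\|\cdot\|_{2,h}$. By the chain rule, the latter bound also holds for $M_n'(\theta+\delta)-\bar M'(\theta)$.

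**Step 3: identification of the derivative.** At the population values, $U_c^{(0)}=\rho_c$. Dropping the index $c$, the differentials of (3.1) are
$$\rho\,d\mu^+=dU^{(1)}-\mu^+dU^{(0)},$$
$$\rho\,dv^+=dU^{(2)}-2\mu^+dU^{(1)}+\{(\mu^+)^2-v^+\}dU^{(0)}+2\rho(\mu^+-S\mu)\,d\mu^+.$$

For $|s-t|\le h$, the population values $\mu^+(t),v^+(t)$ differ from $\mu(s),v(s)$ by $O(h)$. Replacing the former by the latter inside the kernel averages changes $k_h$ by $h$ times a window. Also, $\|\mu^+-S\mu\|_{\infty,h}=O(h)$. Up to these errors, the differential is that of the kernel average of $E\{J(t_j)^{-1}\sigma_j\mid X\}$, with $J$ and $\sigma_j$ held at $\theta$.

Differentiating the polynomial normal equations gives the same expression with the projection kernel in place of $k_h$. The error, including the derivative of the weight $1/v_c$, is $O(\tau_n)=O(h)$, because $\mu^+-\mu=O(\tau_n)$. For the proportions, $J_\rho^{-1}\sigma_0=(z_c-\rho_c)_{c<C}$ exactly.

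The derivative of a conditional expectation along $\delta$ is the conditional covariance with $\sigma[\delta]$. Furthermore,
$$E\operatorname{Cov}(\sigma[\delta'],\sigma[\delta]\mid X)=\langle\delta',\mathcal R\delta\rangle.$$
Thus $\bar M'(\theta)=\mathcal S\mathcal R+O(h)$. Applying the same differential to the sampling errors, and using Lemma 2, we obtain
$$\|M_n'(\theta+\delta)-\mathcal S\mathcal R\|_{2,h}\preceq h+\epsilon_n+\chi,\tag{A.3}$$
$$\|M_n(\theta)-\theta-\mathbb P_n\mathcal SZ-d\|_{2,h}\preceq hr_n,\qquad d=\bar M(\theta)-\theta.\tag{A.4}$$

**Step 4: bias.** The $\rho$-part of $d$ is zero. Its mean part is $\mu^+-\mu$, where $\mu^+=\mathcal S\mu$. Its variance part is
$$Sv(t)-v(t)+\int k_h(t,s)\{\mu(s)-\mu^+(t)\}^2ds.$$

First let $\tau_n=0$. Then $d=0$ for constant $f$. In general, $|d|_m=O(h^2)$ on interior cells and $O(h)$ on the $O(1)$ boundary cells. The boundary bound improves to $O(h^2)$ if $f'(0)=f'(1)=0$. In each case, (A4) gives $\|d\|_{2,h}=o(n^{-1/2}h^{-1/4})$.

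A local alternative adds $O(\tau_nh^{3/2})$ for $k=1$, and $O(\tau_n)$ for $k=0$. The bound for $k=1$ also holds for $(1-S)f$.

**Step 5: the fixed point.** By Step 1, (A.3) and (A.4), with probability tending to one $M_n$ is a contraction of the ball of radius $h^{3/5}$ about $\theta$, in the norm of Step 1. By Lemma 2, any start within uniform distance $h^{2/3}$ enters this ball in one step.

The fixed point satisfies $\|\hat\theta_k-\theta\|_{2,h}\preceq r_n$. Using (A.3) with $\chi\preceq\epsilon_n$ now gives (A.2), with $\beta=\mathcal Wd$. For $k=0$, the identity $\beta=d+\mathcal S\mathcal R\beta$ shows that the mean part of $\beta$ is $-\tau_ng$ plus polynomials of degree at most $p$. This proves the lower bound.

Finally, estimating $I_k^{-1}J_k$ in (3.2) causes an error $\preceq h+\epsilon_n$ in $\|\cdot\|_{\infty,h}$, while $\|(1-S)\hat u\|_{2,h}\preceq r_n$. Up to an admissible remainder, $\tilde\theta_k-\theta$ is therefore $\mathcal F(\hat\theta_k-\theta)+(\mathcal F\theta-\theta)$. Step 4 bounds the last term, and the null means are unchanged. ∎

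### Equivalent Kernels

Assign to $\mathcal L$ the symbol $F$. Assign to $\mathcal T$ and $\mathcal T^*$ the symbol
$$J^{-1/2}L^{-1/2}\Gamma L^{-1/2}J^{1/2}.\tag{A.5}$$
Here $\Gamma=\Gamma_k$ for the original estimates. For the sharpened estimates, $\Gamma=\kappa\Pi_k$, where $\Pi_k=L^{1/2}E_kL_k^{-1}E_k^TL^{1/2}$ is an orthogonal projection.

**Lemma 4** *Let $\mathcal A$ be a fixed finite product of these operators, from either fit, whose first and last factors are of type $\mathcal T$ or $\mathcal T^*$. Let $\mathbf a(t,\omega)$ be the product of their symbols. The kernel of $\mathcal A$ is continuous and $O(1/h)$, and its rows have bounded integrals in absolute value. For $t$ at distance at least $h\log^3n$ from the endpoints,*
$$\mathcal A(t,t)=\frac1{2\pi h}\int\mathbf a(t,\omega)\,d\omega+O(\log^cn).$$

*Proof.* Continuity follows from $\mathcal W\mathcal S=\mathcal S+\mathcal S\mathcal R\mathcal W\mathcal S$ and the continuity of $k_h$.

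Let $\mathcal S_\circ=E_kE_k^TS$ and $\mathcal R_\circ=1-F$, both acting as zero on $\rho$. By Lemma 1, $\mathcal S-\mathcal S_\circ$ and $\mathcal E=\mathcal S\mathcal R-\mathcal S_\circ\mathcal R_\circ$ are regular.

The matrix $1-F(t)$ is a uniform strict contraction in the $J(t)$ norm. The Markov argument of Step 1 therefore shows that $\mathcal W_\circ=\sum_m(\mathcal S_\circ\mathcal R_\circ)^m$ converges geometrically on $L^1$, $L^2$ and $L^\infty$. The resolvent identity gives
$$\mathcal W=\mathcal W_\circ+\mathcal W_\circ(\mathcal E+\mathcal E\mathcal W\mathcal E)\mathcal W_\circ.\tag{A.6}$$
By the Cauchy–Schwarz inequality, $\mathcal E\mathcal W\mathcal E$ is regular. Hence so is $\mathcal W-\mathcal W_\circ$.

Up to a regular error in $\mathcal A$, we may thus replace $\mathcal W,\mathcal S,\mathcal L$ by $\mathcal W_\circ,\mathcal S_\circ,F$. These are bounded on $L^1$ and $L^\infty$, and the kernel of $\mathcal S_\circ$ is $O(1/h)$. This proves the two kernel bounds.

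Truncate each geometric series after $\log^2n$ terms, at a cost $o(1)$. Each remaining term integrates a product of matrices against $O(\log^2n)$ kernels $k_h$, along paths staying within $O(h\log^2n)$ of $t$. On these paths $D=1$. Replacing every matrix by its value at $t$ changes the matrix product by $O(h\log^cn)$, and hence the kernel by $O(\log^cn)$.

What remains is a convolution operator, in which $S$ has Fourier multiplier $\kappa$. After conjugation by $J^{1/2}$, the multiplier of $\mathcal W_\circ\mathcal S_\circ$ is
$$\sum_{m\ge0}\{\kappa E_kE_k^T(1-L)\}^m\kappa E_kE_k^T=\kappa E_k(1-\kappa+\kappa L_k)^{-1}E_k^T.$$
Sharpening multiplies the middle factor by $\kappa+(1-\kappa)L_k^{-1}$, leaving $\kappa E_kL_k^{-1}E_k^T$. Both matrices are symmetric, which gives (A.5) for the operators and their adjoints. Fourier inversion completes the proof. ∎

Write $s_X$ for the score of subject $X$, and put $H_{\mathcal A}(X,X')=s_X[\mathcal AZ_{X'}]$. In $EH_{\mathcal A}(X,X)$, terms involving $\star$ or two different times contribute $O(1)$. The other terms sum to $\int\operatorname{tr}\{\mathcal A(t,t)F(t)\}dt$. Lemma 4 gives
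$$EH_{\mathcal A}(X,X)=\frac1{2\pi h}\iint\operatorname{tr}(\mathbf aF)\,d\omega\,dt+O(\log^cn).\tag{A.7}$$

### Proof of Theorems 2 and 4

Let $\delta$ be random, with $\|\delta\|_{2,h}\preceq r_n$. Then $\|\delta\|_\infty\preceq\epsilon_n$. In the Taylor expansion of $\ell_n$, Lemma 2 bounds both the centered quadratic term and the cubic remainder by $\preceq n\epsilon_nr_n^2=\epsilon_n/h$. By (A.1),
$$2\{\ell_n(\theta+\delta)-\ell_n(\theta)\}=2n\mathbb P_ns[\delta]-n\langle\delta,\mathcal L\delta\rangle+o_P(h^{-1/2}).\tag{A.8}$$

Insert (A.2). By Lemma 2, its remainder contributes $\preceq(h+\epsilon_n)/h$, which is $o_P(h^{-1/2})$. The terms linear in $\beta$ equal $2n\mathbb P_ns[\beta-\mathcal T^*\mathcal L\beta]$. They are centered and have variance $O(n\|\beta\|^2)$. With $\mathcal Q_k=\mathcal T+\mathcal T^*-\mathcal T^*\mathcal L\mathcal T$, the right side of (A.8) becomes
$$\frac1n\sum_{i,i'}H_{\mathcal Q_k}(X_i,X_{i'})-n\langle\beta,\mathcal L\beta\rangle+O_P(\sqrt n\|\beta\|)+o_P(h^{-1/2}).\tag{A.9}$$
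Under $H_0$, the terms involving $\beta$ are $o_P(h^{-1/2})$.

Set $\mathcal Q=\mathcal Q_1-\mathcal Q_0$ and $H=H_{\mathcal Q}$. This kernel is symmetric and degenerate, and $E\{H(X,X')^2\mid X'\}=H_{\mathcal Q\mathcal L\mathcal Q}(X',X')$. The symbol of $\mathcal Q\mathcal L$ is similar to $\Xi$. Applying (A.7) to $\mathcal Q$ and to $\mathcal Q\mathcal L\mathcal Q$ yields
$$EH(X,X)=a/h+O(\log^cn),\qquad EH(X,X')^2=b/h+O(\log^cn).$$

For the first identity, we used that the nonzero eigenvalues of $\Gamma_k$ are $\lambda\kappa/(1-\kappa+\lambda\kappa)$, with $\lambda$ running over the spectrum of $L_k$. Where $0<\kappa<1$, the matrices $2\Gamma_1-\Gamma_1^2$ and $2\Gamma_0-\Gamma_0^2$ have ranks $2C$ and $C$. Hence $b>0$.

By Lemma 4, $h|H|$ is bounded by a fixed polynomial in the responses. The diagonal terms in (A.9) therefore contribute $EH(X,X)+O_P(\epsilon_n)$ to $\Lambda_n$, and $EH(X,X')^4=O(h^{-4})$.

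For the other terms, we use Theorem 1 of Hall (1984). For a symmetric degenerate kernel $H$ depending on $n$, put $H_2(x,x')=EH(X,x)H(X,x')$. The theorem states that $n^{-1}\sum_{i\ne i'}H(X_i,X_{i'})$ is asymptotically $N(0,2EH^2)$, provided
$$(EH_2^2+n^{-1}EH^4)/(EH^2)^2\to0.$$
The integral operator with kernel $H$ has norm at most $\|\mathcal Q\|=O(1)$, so $EH_2^2\le cEH^2$. The displayed ratio is thus $O(h+\epsilon_n^2)$. This proves Theorem 2.

For the sharpened estimates, $\Xi$ becomes $(2\kappa-\kappa^2)(1-\Pi_0)$, and $1-\Pi_0$ is a projection of rank $C$. The same argument gives the constants $a_W$ and $b_W$.

Under a local alternative with $nh^{1/2}\tau_n^2\to\infty$, the null fit adds $n\langle\beta,\mathcal L\beta\rangle\ge n\tau_n^2/c$ to $\tilde\Lambda_n$. By Lemma 3 and (A.9), this dominates every other term of $\tilde\Lambda_n-a_W/h$. Theorem 4 follows. ∎

### Proof of Theorem 1

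By (A.6), $\mathcal W$ is bounded on $L^\infty$. By (A.1), the remainder in (A.2) is $o_P(r_n)$ uniformly in $t$. Hence $\|\hat\theta_k-\theta\|_\infty\preceq h$. Together with Lemma 3, this proves (a).

For (b), the bias vanishes if $f$ is constant. Otherwise, $d$ is $O(h^2)$ in $L^1$ and on interior cells, so (A.6) gives $\beta(t)=O(h^2)=o(r_n)$. The centered variable $(\mathcal TZ_X)(t)$ has covariance $N^{-1}(\mathcal T\mathcal L\mathcal T^*)(t,t)J(t)^{-1}$. By Lemma 4, this equals
$$\frac1{2\pi Nh}J^{-1/2}L^{-1/2}\Big(\int\Gamma_1^2\,d\omega\Big)L^{-1/2}J^{-1/2}+O(\log^cn).$$
Its third absolute moment is $O(h^{-2})$. Lyapunov's theorem and Parseval's identity give (b).

For (c), the argument for (A.8) shows that the left side is $n\mathbb P_ns[\hat\theta_1-\theta]+o_P(h^{-1/2})$. Apply the preceding mean and variance calculations with $\mathcal Q=(\mathcal T+\mathcal T^*)/2$. The result follows from $(2\pi)^{-1}\int\operatorname{tr}\Gamma_1\,d\omega=\sum_rK_{\lambda_r}(0)$. ∎

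### Proof of Theorem 3

By Parseval's identity,
$$A(\lambda)=\frac1{2\pi}\int\Big\{1-\frac{(1-\kappa)^2}{(1-\kappa+\lambda\kappa)^2}\Big\}d\omega.\tag{A.10}$$
The integrand is at most $3|\kappa|$ in absolute value, so $A(0+)=0$. The function $A$ extends analytically to $|1-\lambda|<1$.

**(a)** Let $\Theta_c$ be the part of $\Theta_0$ where $v_c$ is strictly the largest variance. It is an open convex set with finitely many subspaces of codimension two removed, so it is connected. These sets cover $\Theta_0$ up to a null set.

Consider a small complex neighborhood of a point of $\Theta_c$. There the mixture density is $\rho_c\phi_c(y)\{1+o(1)\}$ uniformly as $|y|\to\infty$, and it is nonzero on a large ball by continuity. The integrand defining $I$ is therefore holomorphic, with an integrable Gaussian bound. Consequently, $a=\operatorname{tr}A(L)-\operatorname{tr}A(L_0)$ is real analytic on $\Theta_c$.

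Let all gaps between the means tend to infinity, with the other parameters fixed. Predict each $z_{c'}$ by the indicator that $y_1$ is within half the smallest gap of $\mu_{c'}$. The resulting predictor of $\sigma_1$ has mean squared error tending to zero. Thus $I\to J$ and $a\to CA(1)$.

Next let all components merge, with $\rho$ fixed. The posterior probabilities tend to the prior ones. Hence $L\to\operatorname{diag}(xx^T,xx^T)$, where $x=(\sqrt{\rho_1},\dots,\sqrt{\rho_C})^T$. It follows that $a\to2A(1)-A(1)=A(1)$.

Both limits can be taken within $\Theta_c$, and $A(1)\ge K(0)>0$. So $a$ takes all intermediate values and is nonconstant on each $\Theta_c$. By analyticity, each of its level sets is null.

Given $c_n$, choose a subsequence along which $hc_n\to c_\infty\in[-\infty,\infty]$. Theorem 2 gives $h\Lambda_n\to a(\theta)$ in probability. Along this subsequence, the rejection probability tends to zero or one whenever $a(\theta)\ne c_\infty$. This proves (a).

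**(b)** Differentiating (A.10) gives
$$A''(\lambda)=-\frac3\pi\int\frac{\kappa^2(1-\kappa)^2}{(1-\kappa+\lambda\kappa)^4}\,d\omega<0,\qquad A'(1)=2\{K(0)-2K^{*2}(0)+K^{*3}(0)\}.$$
Under the stated condition, $A$ is therefore strictly increasing on $(0,1]$. For the Epanechnikov kernel, $K(0)=3/4$, $K^{*2}(0)=3/5$ and $K^{*3}(0)=1269/2560$, so $A'(1)=117/1280$.

Cauchy interlacing gives $\lambda'_r\ge\lambda_{r+C}$, and hence $a\le\int\sum_{r\le C}A(\lambda_r)\,dt$. By continuity, it suffices to find one $t$ with $\lambda_C(t)<1$.

An eigenvector with eigenvalue one corresponds to a linear combination of the entries of $\sigma_1$ that is a function of $X$, given $t_1=t$. Such a combination has the form $\sum_cz_cP_c(e_1)$, where $P_c$ has degree at most two and is centered under $N\{\mu_c(t),v_c(t)\}$. Every class has positive posterior probability.

If $G_c(t,t)>0$ for some $c$ and $t$, then $e_1$ is nondegenerate given $X$ and class $c$. Thus $P_c=0$, so the whole combination vanishes and $\lambda_1(t)<1$.

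Otherwise, all $G_c$ vanish and $C\ge2$. Then $e_1=y_1$, and all $P_c$ must coincide. At $t^*$, centering imposes at least two independent constraints on this common quadratic. The eigenspace has dimension at most one, so $\lambda_C(t^*)<1$.

Hence $a<a_W$. Under $H_0$ or a local alternative, $nh\tau_n^2\to0$, so (A.9) gives $h\Lambda_n\to a$ in probability. Since $hw_n\to a_W$, the rejection probability tends to zero. ∎

## References

Brazzale, A. R. and Mameli, V. (2022). Likelihood asymptotics in nonregular settings: A review with emphasis on the likelihood ratio. arXiv:2206.15178.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics*, 29:153–193.

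Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14:1–16.

Huang, M., Li, R., Wang, H., and Yao, W. (2014). Estimating mixture of Gaussian processes by kernel smoothing. *Journal of Business & Economic Statistics*, 32:259–270.

Huang, M., Li, R., and Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108:929–941.

Huang, M., Yao, W., Wang, S., and Chen, Y. (2018). Statistical inference and applications of mixture of varying coefficient models. *Scandinavian Journal of Statistics*, 45:618–643.

Nychka, D. (1990). Some properties of adding a smoothing step to the EM algorithm. *Statistics & Probability Letters*, 9:187–193.

Silverman, B. W., Jones, M. C., Wilson, J. D., and Nychka, D. W. (1990). A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography. *Journal of the Royal Statistical Society, Series B*, 52:271–324.

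Xiang, S. and Yao, W. (2018). Semiparametric mixtures of nonparametric regressions. *Annals of the Institute of Statistical Mathematics*, 70:131–154.
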